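\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\Bb}{{\mathbb B}}
\newcommand{\clf}{{\mathcal F}}
\newcommand{\cls}{{\mathcal S}}
\newcommand{\xe}{{\mathbf e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nrm}[1]{\Vert #1\Vert}
\newcommand{\Nrm}[1]{\Big\Vert #1\Big\Vert}

\begin{document}

\begin{center}
{\large\bfseries Efficient Stochastic Approximation in Banach Spaces}\\[2mm]
{\large\bfseries With and Without Geometric Constraints}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{6mm}

\begin{abstract}
We show that on \emph{every} separable Banach space, the solution of a contractive equation observed with noise can be estimated recursively at the rate $n^{-1/2}$, with the optimal Gaussian limit. The noise may depend on the point of observation, and the central limit theorem is assumed only for the noise at the solution. The usual route to this conclusion, Polyak--Ruppert averaging, does need geometry. With step sizes $n^{-a}$ it works for all problems if and only if the space has equal-norm type $2/(1+a)$. On $C[0,1]$, no deterministic choice of step sizes and averaging weights works for all problems.
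\end{abstract}

\section{Introduction}

Let $\Bb\ne\{0\}$ be a real separable Banach space, and suppose that we want to find the zero $x^*$ of a map $G:\Bb\to\Bb$ of the form $G(x)=\E H(x,\xi)$. At each time we may choose one point $x$ and see $H(x,\xi_n)$, where $\xi_1,\xi_2,\ldots$ are independent copies of $\xi$. The procedure of Robbins and Monro \cite{RM} is
\begin{equation}\label{RM}
X_0=x_0,\qquad X_{n+1}=X_n-\beta_nH(X_n,\xi_{n+1}),\quad n\ge 0.
\end{equation}
Continuing their work in \cite{KR24}, Karandikar and Rao \cite{KR26} proved that such recursions converge almost surely whatever the geometry of $\Bb$, when the errors are scalar multiples of a tight independent sequence with suitable moments. Their motivation is that the space comes with the application, and is often one like $C[0,1]$, which has none of the usual geometric properties.

The next question is how accurately $x^*$ can be found. Let $A$ be the derivative of $G$ at $x^*$, let $W_n=H(x^*,\xi_n)$ and $\bar W_n=\frac1n(W_1+\cdots+W_n)$. A sequence of estimators $\widehat X_n$ is called \emph{efficient} if
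\begin{equation}\label{eff}
\sqrt n\,\bigl(\widehat X_n-x^*+A^{-1}\bar W_n\bigr)\to 0\quad\text{in probability.}
\end{equation}
This is the best possible behaviour, in the sense recalled in Remark \ref{optimal}. In finite dimensions, Ruppert \cite{Rup} and Polyak and Juditsky \cite{PJ} showed that the average
\[\bar X_n=\textstyle\frac1n(X_0+\cdots+X_{n-1})\]
is efficient when $\beta_n$ is of order $n^{-a}$, $\frac12<a<1$.

There are versions of this for Hilbert spaces, for example \cite{CCZ,PZ}. Invariance principles for \eqref{RM} and its averages in Hilbert and Banach spaces go back to Walk \cite{Wal}, Berger \cite{Ber}, Pechtl \cite{Pec} and Dippon and Walk \cite{DW}. In results of that kind for general spaces, control of the accumulated errors is among the hypotheses. The work closest to our question is that of Mou, Khamaru, Wainwright, Bartlett and Jordan \cite{Mou}. For a variance-reduced scheme, which evaluates each sample at two points, they obtain the optimal error up to a constant factor. Their bounds are non-asymptotic, which ours are not, but they need certain entropy integrals over the dual ball to be finite. The recent bounds of Diakonikolas \cite{Dia} need an equivalent $2$-smooth norm.

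The difficulty is that the noise at $X_k$ is not $W_{k+1}$. It differs from $W_{k+1}$ by a martingale difference of size $\nrm{X_k-x^*}$. In a Hilbert space the sum of $n$ such terms is $o(\sqrt n)$ as soon as $X_k\to x^*$ in mean square. In a general space the law of large numbers can be arbitrarily slow, and the sum may be only slightly smaller than $\sum_k\nrm{X_k-x^*}$. So the observations should be taken within $O(n^{-1/2})$ of $x^*$. Averaging, on the other hand, is efficient only when the iterates move much further than that.

We prove that this conflict is real, and that it can be avoided. \emph{An efficient recursive estimator exists on every separable Banach space} (Theorem \ref{main}), and it comes with asymptotically exact confidence balls (Theorem \ref{conf}). We also find the exact geometric condition under which averaging is efficient (Theorems \ref{PR} and \ref{noweights}). For instance, the classical range $\frac12<a<1$ survives in $L^r[0,1]$, $1\le r<\infty$, precisely when $r\ge\frac43$.

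\section{Main Results}

A \emph{problem} consists of the law of $\xi$ and a jointly measurable map $H$ with $\E\nrm{H(x,\xi)}<\infty$ for all $x$. For a $\Bb$-valued random variable we write $\nrm{Y}_\alpha=(\E\nrm{Y}^\alpha)^{1/\alpha}$. The letter $\eps$, with or without indices, stands for independent symmetric random signs. We use the following conditions.

\begin{itemize}
\item[(A1)] There are $\tau>0$, $\rho\in[0,1)$ and an integer $m\ge1$ such that
\[\Nrm{x-y-\frac{\tau}{m}\sum_{i=1}^m\bigl(H(x,\xi_i)-H(y,\xi_i)\bigr)}_1\le\rho\nrm{x-y}\qquad\forall x,y\in\Bb.\]
\end{itemize}
Then $x\mapsto x-\tau G(x)$ is a contraction, so $G$ has a unique zero $x^*$. Let $W=H(x^*,\xi)$.
\begin{itemize}
\item[(A2)] $G$ has a G\^ateaux derivative $A$ at $x^*$. For each $u\in\Bb$, the random variables $t^{-1}(H(x^*+tu,\xi)-W)$, $0<t\le1$, are tight and uniformly integrable.
\item[(A3)] $\sqrt n\,\bar W_n$ converges in law in $\Bb$. We denote the Gaussian limit by $\Gamma$.
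\end{itemize}
Since $\nrm{I-\tau A}\le\rho$, the operator $A$ is invertible.

Here is the estimator. Run \eqref{RM} with $\beta_n=b/(n+1)$, keeping track of $\bar X_n$ and of
\[\bar H_n=\frac1n\sum_{k=0}^{n-1}H(X_k,\xi_{k+1}).\]
At each time $n=j^2$ take one extra observation, with a fresh copy $\xi'_j$ of $\xi$, and put
\begin{equation}\label{aux}
Y_j=Y_{j-1}-j^{-1/3}\bigl(H(Y_{j-1},\xi'_j)-j^{7/8}\bar H_{j^2}\bigr),\qquad Y_0=x_0.
\end{equation}
Finally let
\begin{equation}\label{est}
\widehat X_n=\bar X_n-j^{-7/8}(Y_j-\bar X_n),\qquad j=\lfloor\sqrt n\rfloor.
\end{equation}
This takes $n+\lfloor\sqrt n\rfloor$ observations, each at a single point, and stores four elements of $\Bb$.

\begin{theorem}\label{main}
Let $\Bb$ be any separable Banach space. Suppose that \emph{(A1)--(A3)} hold and that $b>\tau/(1-\rho)$. Then for every $x_0\in\Bb$,
\begin{equation}\label{L1eff}
\lim_{n\to\infty}\sqrt n\;\E\nrm{\widehat X_n-x^*+A^{-1}\bar W_n}=0.
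\end{equation}
In particular $\widehat X_n$ is efficient, $\sqrt n(\widehat X_n-x^*)$ converges in law to $A^{-1}\Gamma$, and $\sqrt n\,\E\nrm{\widehat X_n-x^*}\to\E\nrm{A^{-1}\Gamma}$.
\end{theorem}

To get a confidence ball, fix $J\ge1$. For $1\le i\le J$, define $Y^i_j$ by \eqref{aux}, with its own extra observations and with $\bar H_n$ replaced by $\bar H^i_n=\frac1n\sum_{k<n}\eps^i_{k+1}H(X_k,\xi_{k+1})$. Let
\[r_n=j^{-7/8}\max_{1\le i\le J}\nrm{Y^i_j-\bar X_n},\qquad j=\lfloor\sqrt n\rfloor.\]

\begin{theorem}\label{conf}
Under the conditions of Theorem \ref{main}, if $\P(W\ne0)>0$, then
\[\lim_{n\to\infty}\P\bigl(\nrm{\widehat X_n-x^*}\le r_n\bigr)=\frac{J}{J+1}.\]
\end{theorem}

We turn to averaging. As is usual even on the line, we assume a little more.
\begin{itemize}
\item[(A4)] (A1) holds with $\nrm{\cdot}_2$ in place of $\nrm{\cdot}_1$, $\nrm{W}_2<\infty$, and there is a constant $C$ with $\nrm{G(x)-A(x-x^*)}\le C\nrm{x-x^*}^2$ for all $x$.
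\end{itemize}
The geometry of $\Bb$ enters through the numbers
\[T_n(\Bb)=\sup\Bigl\{\E\Nrm{\sum_{i=1}^n\eps_ix_i}:\nrm{x_1},\ldots,\nrm{x_n}\le1\Bigr\}.\]
The space has \emph{equal-norm type} $p$ if $T_n(\Bb)=O(n^{1/p})$. By a theorem of Pisier \cite[Chapter 9]{LT}, either this holds for some $p>1$, and we say that $\Bb$ has \emph{nontrivial type}, or $T_n(\Bb)=n$ for all $n$. The second case includes $C[0,1]$, $c_0$, $\ell^1$ and $L^1[0,1]$.

All our counterexamples have the same form. Fix $\xe\in\Bb$ and $\phi\in\Bb^*$ with $\nrm{\xe}=\nrm{\phi}=\phi(\xe)=1$. A \emph{model problem} is given by $\xi=(\eps,U)$ and
\begin{equation}\label{model}
H(x,\xi)=x-\eps\xe-\phi(x)U,
\end{equation}
where $U$ is symmetric, independent of $\eps$, takes values in $\ker\phi$, and $\nrm{U}\le\frac12$. Here $G(x)=x$, $x^*=0$ and $W=-\eps\xe$. Conditions (A1)--(A4) hold with $\tau=m=1$ and $\rho=\frac12$.

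\begin{theorem}\label{PR}
Let $\frac12<a<1$, $b>0$ and $\beta_n=b(n+1)^{-a}$. The following are equivalent.
\begin{itemize}
\item[(i)] $\bar X_n$ is efficient for every problem on $\Bb$ satisfying \emph{(A1)--(A4)} and every $x_0$.
\item[(ii)] $\sqrt n\,\bar X_n$ is bounded in probability for every model problem on $\Bb$, with $x_0=0$.
\item[(iii)] $\Bb$ has equal-norm type $2/(1+a)$.
\end{itemize}
Moreover, if $\Bb$ does not have nontrivial type and $\mu_n/n^{a/2}\to\infty$, then $\mu_n\bar X_n$ is unbounded in probability for some model problem, with $x_0=0$.
\end{theorem}

The error of $X_n$ itself is $O(n^{-a/2})$ on every space (Lemma \ref{iterates}). So on $C[0,1]$ averaging does not improve the worst-case rate at all. Other step sizes or weights do not restore efficiency, even if they depend on the sample size.

\begin{theorem}\label{noweights}
Suppose that $\Bb$ does not have nontrivial type. For each $n$, let $\gamma_{n,0},\ldots,\gamma_{n,n-1}$ and $w_{n,0},\ldots,w_{n,n}$ be real numbers. Let $\widetilde X_n=\sum_{k=0}^nw_{n,k}X_{n,k}$, where $X_{n,k}$ is given by \eqref{RM} with step sizes $\gamma_{n,k}$ and $x_0=0$. If $\widetilde X_n$ is efficient for the two problems $H=x-\eps\xe$ and $H=\frac12x-\eps\xe$, then $\sqrt n\,\widetilde X_n$ is unbounded in probability for some model problem.
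\end{theorem}

Thus some weighted average of Robbins--Monro iterates is efficient for all problems satisfying (A1)--(A4) if and only if $\Bb$ has nontrivial type.

\begin{remark}
Condition (A1) holds with $m=1$ if $H(x,\xi)=x-F(x,\xi)$ and the Lipschitz constant of $F(\cdot,\xi)$ has mean less than 1. If $x-\tau G(x)$ is a contraction, it holds for large $m$ in two more cases. One is $H=G(x)+\lambda(x)\xi$ with $\E\xi=0$ and $\lambda$ real and Lipschitz, a time-homogeneous form of the model in \cite{KR26}; this follows from the law of large numbers. The other is any $H$ that is Lipschitz in mean square, on a space of nontrivial type. The estimator does not use $m$, but it does need an upper bound for $\tau/(1-\rho)$.

Given (A1), condition (A2) is automatic if $H$ is affine in $x$, or more generally if $x\mapsto H(x,\xi)$ is G\^ateaux differentiable at $x^*$ as a map into $L^1$. Condition (A3) is necessary for an efficient estimator to have a limit law. No central limit theorem is assumed at any point other than $x^*$.
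\end{remark}

\begin{remark}\label{optimal}
Multiply the law of $\xi$ by the density $1+tf$, with $f$ bounded and of mean zero. For small $t$, (A1) still holds with a slightly larger $\rho$. The new mean map is $o(t)$ at $x^*-tA^{-1}\E[f(\xi)W]$, so its zero is within $o(t)$ of this point. Hence $-A^{-1}W$ is the efficient influence function when the law of $\xi$ is unknown. By the convolution theorem \cite[Theorem 3.11.2]{VW}, the limit law of any regular estimator is that of $A^{-1}\Gamma$ plus an independent term.
\end{remark}

\begin{remark}
Temporal difference learning on a compact metric state space $S$ is the case $\Bb=C(S)$ and
\[H(x,\xi)(s)=x(s)-r(s,\xi)-\gamma\,x(f(s,\xi)),\]
where $0\le\gamma<1$ and the reward $r$ and next state $f$ are continuous in $s$. Theorems \ref{main} and \ref{conf} give an efficient estimate of the value function and a uniform confidence band, assuming only (A3). Averaging can fail here. Take $S=[0,1]\cup[2,4]$ and $\gamma=\frac12$. Let $r=0$, $f=3+2U(s)$ on $[0,1]$, and $r=\eps(s-3)$, $f=3$ on $[2,4]$. On the invariant subspace of functions that are multiples of $s-3$ on $[2,4]$, this is \eqref{model} with $\phi(x)=x(4)$ and $\ker\phi=C[0,1]$.
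\end{remark}

\begin{remark}
The estimator \eqref{est} imitates Le Cam's one-step estimator $\bar X_n-A^{-1}\bar H_n$. Recursion \eqref{aux} solves $G(y)=j^{7/8}\bar H_{j^2}$. The right side has order $j^{-1/8}$. This is small enough for $G$ to look linear, and large compared with the error $j^{-1/6}$ of that recursion. Newton corrections have been computed from finite differences before, for example in \cite{CLV} and, with an inner stochastic recursion and for the purpose of inference, in \cite{LKLC}. From \cite{KR26} we take the replacement of tight variables by finitely valued ones (Lemma \ref{LLN}) and the summation by parts with monotone weights (Lemma \ref{weights}).
\end{remark}

We shall use three standard facts, valid in every separable Banach space.
\begin{itemize}
\item[(F1)] Under (A3), $\sup_n\nrm{\sqrt n\,\bar W_n}_\alpha<\infty$ for $\alpha<2$, and $\eps W$ satisfies the central limit theorem with the same limit $\Gamma$ \cite[Section 10.1]{LT}.
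\item[(F2)] For independent $U_i$, the variance of $\nrm{\sum_iU_i}$ is at most $4\sum_i\E\nrm{U_i}^2$ \cite{dA}. So the bound in (F1) extends to $\alpha=2$ if $\nrm{W}_2<\infty$.
\item[(F3)] $\nrm{\sum_i\eps_ix_i}_2\le C\nrm{\sum_i\eps_ix_i}_1$ with $C$ universal. For independent symmetric $U_i$ and $|c_i|\le1$, $\P(\nrm{\sum_ic_iU_i}>t)\le2\P(\nrm{\sum_iU_i}>t)$ \cite[Theorems 4.7 and 4.4]{LT}.
\end{itemize}
From now on $C$ denotes a finite constant that may change from line to line.

\section{Deterministic sequences}

In the first two lemmas,
\begin{equation}\label{powers}
\beta_n=b(n+1)^{-a},\qquad s_n=(n+1)^{-g},\qquad b>0,\quad 0<a\le1,\quad g\ge0.
\end{equation}
Let $\kappa=0$ if $a<1$ and $\kappa=g/b$ if $a=1$. Then $s_n/s_{n+1}=1+(\kappa+o(1))\beta_n$. We start with a form of Chung's lemma \cite{Chu}.

\begin{lemma}\label{chung}
Let $m\ge1$ and $\lambda>\kappa$. Suppose that $d_n,e_n\in[0,\infty)$ satisfy
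\[d_{n+m}\le(1-\lambda m\beta_n)d_n+m\beta_ne_n\]
for all large $n$. Then $\limsup_nd_n/s_n\le(\lambda-\kappa)^{-1}\limsup_ne_n/s_n$.
\end{lemma}

\begin{proof}
Take $0<\lambda'<\lambda-\kappa$ and a finite $E>\limsup_ne_n/s_n$. For large $n$,
\[\frac{d_{n+m}}{s_{n+m}}-\frac{E}{\lambda'}\le(1-\lambda'm\beta_n)\Bigl(\frac{d_n}{s_n}-\frac{E}{\lambda'}\Bigr).\]
Since $\sum\beta_n$ diverges along each residue class modulo $m$, we get $\limsup_nd_n/s_n\le E/\lambda'$.
\end{proof}

For a sequence $y=\{y_n:n\ge0\}$ in $\Bb$, define $\cls y$ by $(\cls y)_0=0$ and
\[(\cls y)_{n+1}=(1-\beta_n)(\cls y)_n+\beta_ny_n.\]
Let $\pi_{n,k}=\beta_k\prod_{k<i<n}(1-\beta_i)$ and $\pi'_{n,k}=\pi_{n,k}-\pi_{n,k-1}$, where $\pi_{n,-1}=0$. Then
\begin{equation}\label{abel}
(\cls y)_n=\sum_{k<n}\pi_{n,k}y_k=\sum_{k<n}\pi'_{n,k}(y_k+\cdots+y_{n-1}).
\end{equation}

\begin{lemma}\label{weights}
Suppose that $g\le a/2$, and that $b>1$ if $a=1$. Then
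\[\sum_{k<n}|\pi_{n,k}|s_k=O(s_n),\qquad\sum_{k<n}\pi_{n,k}^2s_k^2=o(s_n^2),\qquad\sum_{k<n}|\pi'_{n,k}|\sqrt{n-k}=O(\sqrt{\beta_n}).\]
\end{lemma}

\begin{proof}
For large $n$ the first two sums satisfy $d_{n+1}\le(1-\beta_n)d_n+\beta_ne_n$, with $e_n=s_n$ and $e_n=\beta_ns_n^2$ respectively. As $2\kappa<1$, Lemma \ref{chung} applies with $\lambda=1$ and with the exponents $g$ and $2g$.

For the third sum, fix $n_0$ such that $\beta_k<1$ and $1/\beta_{k+1}-1/\beta_k\le1$ for $k\ge n_0$. On the range $n_0\le k<n$, the numbers $\pi_{n,k}$ are then positive and nondecreasing, and their sum is $1-\prod_{n_0\le i<n}(1-\beta_i)\le1$. Hence $\pi'_{n,k}\ge0$ for $k>n_0$, and
\[\sum_{n_0<k<n}\pi'_{n,k}\le\beta_{n-1},\qquad\sum_{n_0<k<n}\pi'_{n,k}(n-k)\le1.\]
By the Cauchy--Schwarz inequality these indices contribute at most $\sqrt{\beta_{n-1}}$. For $k\le n_0$ we have $|\pi_{n,k}|\le C\pi_{n,n_0}\le C/(n-n_0)$, so those indices contribute $O(n^{-1/2})$.
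\end{proof}

Now consider arbitrary real arrays $\gamma_j=\gamma_{n,j}$ and $w_k=w_{n,k}$, as in Theorem \ref{noweights}. We suppress the index $n$. For $\lambda>0$ and $0\le j<n$, let
\[h_j(\lambda)=n\sum_{k=j+1}^nw_k\prod_{j<i<k}(1-\lambda\gamma_i),\qquad c_j(\lambda)=\lambda\gamma_jh_j(\lambda).\]
If $x_0=0$ and $x_{k+1}=x_k-\gamma_k(\lambda x_k-y_k)$, then
\begin{equation}\label{coef}
\sum_{k=0}^nw_kx_k=\frac1{\lambda n}\sum_{j<n}c_j(\lambda)y_j.
\end{equation}
Also let $\nu_0=0$ and $\nu_{j+1}=(1-\gamma_j)^2\nu_j+\gamma_j^2$. This is the variance of $x_j$ when $\lambda=1$ and the $y_k$ are random signs. The next lemma says that efficiency of the average forces this variance to be much larger than $1/n$.

\begin{lemma}\label{arrays}
Suppose that $\frac1n\sum_{j<n}(c_j(\lambda)-1)^2\to0$ for $\lambda=1$ and for $\lambda=\frac12$. Then $n\min_{n/2\le j\le n}\nu_j\to\infty$.
\end{lemma}

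\begin{proof}
We have $h_{n-1}(\lambda)=nw_n$ and $h_{j-1}(\lambda)=nw_j+h_j(\lambda)-c_j(\lambda)$. Therefore
\[\max_j|h_j(\tfrac12)-h_j(1)|\le\sum_{i<n}|c_i(\tfrac12)-c_i(1)|=o(n).\]
Call $j$ \emph{good} if the number $\gamma_j(h_j(\frac12)-h_j(1))=2c_j(\frac12)-c_j(1)$ is at least $\frac12$. All but $o(n)$ indices are good. Fix $M\ge1$ and put $z=M/n$. For large $n$, every good $j$ has $|\gamma_j|\ge4z$.

Let $\nu'_j=\min(\nu_j,z)$. Then $\nu_{j+1}\ge\nu'_j-2|\gamma_j|z+\gamma_j^2$. The right side is at least $\nu'_j-z^2$ for every $j$, and at least $\nu'_j+8z^2$ for good $j$. So $\nu'$ does not decrease at good indices, and all its decreases add up to $o(n)z^2=o(z)$. If $\nu'_j<z$ for all $j\le n/2$, then $\nu'_{\lfloor n/2\rfloor}\ge(4-o(1))nz^2>z$, which is impossible. Thus $\nu'$ reaches $z$ by time $n/2$, and afterwards it stays above $z-o(z)$. As $M$ is arbitrary, the lemma follows.
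\end{proof}

\section{Proof of the Main Theorem}

Write $d(y,K)$ for the distance from $y$ to a set $K$. Call a family of integrable $\Bb$-valued random variables \emph{$L^1$-tight} if for every $\delta>0$ there is a compact $K$ with $\E\,d(Y,K)\le\delta$ for all its members $Y$. We may take $K$ to be finite and to contain $0$, or else to be convex and symmetric. The following properties are immediate.
\begin{itemize}
\item[(T1)] A tight, uniformly integrable family is $L^1$-tight. So are finite unions of $L^1$-tight families, and their images under a bounded linear operator.
\item[(T2)] For fixed $C$, the sums $\sum_ic_iY_i$ with $\sum_i|c_i|\le C$ and $Y_i$ in an $L^1$-tight family form an $L^1$-tight family. Indeed $d(\sum_ic_iY_i,CK)\le\sum_i|c_i|d(Y_i,K)$ for convex symmetric $K$.
\item[(T3)] An integrable sequence $\{Y_n\}$ is $L^1$-tight if for every $\delta>0$ there is an $L^1$-tight sequence $\{Y'_n\}$ with $\limsup_n\nrm{Y_n-Y'_n}_1\le\delta$.
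\end{itemize}

\begin{lemma}\label{LLN}
Let $\{\eta_k\}$ be an $L^1$-tight sequence of martingale differences. For every $\delta>0$ there is $C_\delta<\infty$ such that, for all finitely supported real sequences $\{c_k\}$,
\[\Nrm{\sum_kc_k\eta_k}_1\le\delta\sum_k|c_k|+C_\delta\Bigl(\sum_kc_k^2\Bigr)^{1/2}.\]
\end{lemma}

\begin{proof}
Let $(\clf_k)$ be the filtration. Choose a finite $K$ with $\E\,d(\eta_k,K)\le\delta/2$, and let $\eta'_k$ be a point of $K$ nearest to $\eta_k$, with ties broken by a fixed order. Then $\eta_k$ is within $\delta$ in $L^1$ of
\[\eta'_k-\E[\eta'_k\mid\clf_{k-1}]=\sum_{z\in K}\zeta_{k,z}\,z,\qquad\zeta_{k,z}={\mathbf 1}_{\{\eta'_k=z\}}-\P(\eta'_k=z\mid\clf_{k-1}).\]
For each $z$, the $\zeta_{k,z}$ are orthogonal and bounded by 1. Take $C_\delta=\sum_{z\in K}\nrm{z}$.
\end{proof}

For the rest of this section assume (A1)--(A3). By translation we may take $x^*=0$. We may also take $\tau=1$: replace $H$ by $\tau H$ and divide the step sizes in \eqref{RM} and \eqref{aux} by $\tau$. This changes neither the iterates nor $A^{-1}W$. Write
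\begin{equation}\label{decomp}
H(x,\xi)=W+Ax+R(x)+D(x,\xi),\qquad R(x)=G(x)-Ax,
\end{equation}
so that $\E D(x,\xi)=0$. Conditioning on $\xi_1$ in (A1) shows that $\nrm{H(x,\xi)-H(y,\xi)}_1\le4m\nrm{x-y}$. Hence, with $L=6m$, the map $R$ is $L$-Lipschitz and
\begin{equation}\label{lip}
\nrm{H(x,\xi)-H(y,\xi)}_\alpha\le L\nrm{x-y},\qquad\nrm{D(x,\xi)-D(y,\xi)}_\alpha\le L\nrm{x-y}.
\end{equation}
Here and below $\alpha=1$, and $\alpha=2$ is also allowed if (A4) holds. Such bounds extend to random pairs $(x,y)$ independent of $\xi$. Since $\{t^{-1}G(tu):0<t\le1\}$ is relatively compact, (A2) gives
\begin{equation}\label{Dtight}
\{t^{-1}D(tu,\xi):0<t\le1\}\ \text{is $L^1$-tight, for each }u\in\Bb.
\end{equation}

In the next four lemmas $\beta_n$ and $s_n$ are as in \eqref{powers}, with $0<g\le a/2$, and with $b>1/(1-\rho)$ if $a=1$. Then $\kappa<1-\rho$, $\beta_n=o(s_n)$, and Lemma \ref{weights} applies. For a random sequence $y$ put
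\[[y]_\alpha=\limsup_n\nrm{y_n}_\alpha/s_n.\]
For integrable sequences, Lemma \ref{chung} gives
\begin{equation}\label{Snorm}
[\cls y]_1\le(1-\kappa)^{-1}[y]_1.
\end{equation}
Let $(\clf_n)$ be any filtration such that $\xi_{n+1}$ is $\clf_{n+1}$-measurable and independent of $\clf_n$.

\begin{lemma}\label{incr}
Let $\{Z_n\}$ be adapted, with $\{Z_n/s_n\}$ $L^1$-tight. Then $\{D(Z_n,\xi_{n+1})/s_n\}$ is an $L^1$-tight sequence of martingale differences, and $\nrm{R(Z_n)}_1=o(s_n)$.
\end{lemma}

\begin{proof}
The martingale property is clear. Suppose first that all the $Z_n/s_n$ take values in one finite set. Conditioning on the value, the two claims follow from \eqref{Dtight} and from $R(tu)=o(t)$. In general, replace $Z_n/s_n$ by a nearest point of a finite set $K$ with $\E\,d(Z_n/s_n,K)\le\delta$. This changes $D(Z_n,\xi_{n+1})/s_n$ and $R(Z_n)/s_n$ by at most $L\delta$ in $L^1$. Now use (T3).
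\end{proof}

We need to compare solutions of the perturbed recursion
\begin{equation}\label{pert}
Y_{n+1}=Y_n-\beta_n\bigl(H(Y_n,\xi_{n+1})-v_n\bigr),
\end{equation}
where $Y_0$ is constant, $v_n$ is $\clf_{n+1}$-measurable and $\sup_n\nrm{v_n}_\alpha<\infty$. Let
\[\Psi_n(x)=x-\beta_n\sum_{i=1}^mH(x,\xi_{n+i}).\]
When $m\beta_n\le1$, this is a convex combination of $x$ and $x-\frac1m\sum_iH(x,\xi_{n+i})$. So
\begin{equation}\label{Psi}
\nrm{\Psi_n(x)-\Psi_n(y)}_\alpha\le\bigl(1-(1-\rho)m\beta_n\bigr)\nrm{x-y}.
\end{equation}

\begin{lemma}\label{stab}
A solution of \eqref{pert} satisfies
\begin{equation}\label{block}
\Nrm{Y_{n+m}-\Psi_n(Y_n)-\sum_{k=n}^{n+m-1}\beta_kv_k}_\alpha\le C\beta_n^2.
\end{equation}
If $Y'$ is a solution with perturbation $v'$, then $[Y-Y']_\alpha\le(1-\rho-\kappa)^{-1}[v-v']_\alpha$.
\end{lemma}

\begin{proof}
For $n\le k\le n+m$ we have $|\beta_k-\beta_n|\le C\beta_n^2$ and, by \eqref{lip}, $\nrm{Y_k-Y_n}_\alpha\le C\beta_n(1+\nrm{Y_n}_\alpha)$. Add up $m$ steps of \eqref{pert}, and replace $\beta_kH(Y_k,\xi_{k+1})$ by $\beta_nH(Y_n,\xi_{k+1})$. This gives \eqref{block} with the bound $C\beta_n^2(1+\nrm{Y_n}_\alpha)$. Using \eqref{Psi} with $y=0$, we get for large $n$
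\[\nrm{Y_{n+m}}_\alpha\le\bigl(1-\tfrac12(1-\rho)m\beta_n\bigr)\nrm{Y_n}_\alpha+C\beta_n.\]
By Lemma \ref{chung} with $g=0$, $\nrm{Y_n}_\alpha$ is bounded, and \eqref{block} follows. Now $d_n=\nrm{Y_n-Y'_n}_\alpha$ satisfies, for large $n$,
\[d_{n+m}\le\bigl(1-(1-\rho)m\beta_n\bigr)d_n+m\beta_n\Bigl(C\beta_n+\max_{n\le k<n+m}\nrm{v_k-v'_k}_\alpha\Bigr),\]
and Lemma \ref{chung} completes the proof.
\end{proof}

The next lemma is where tightness takes the place of geometry.

\begin{lemma}\label{linear}
Let $Y$ solve \eqref{pert}, with $\alpha=1$, and let
\begin{equation}\label{lin}
Z_0=0,\qquad Z_{n+1}=Z_n-\beta_n(AZ_n+W_{n+1}-v_n).
\end{equation}
If $\{Z_n/s_n\}$ is $L^1$-tight, then $[Y-Z]_1=0$.
\end{lemma}

\begin{proof}
Let $y_n=D(Z_n,\xi_{n+1})+R(Z_n)$ and $q=\cls y$. By Lemmas \ref{incr}, \ref{LLN} and \ref{weights}, the terms $D$ contribute $o(s_n)$ to $\nrm{q_n}_1$. By Lemma \ref{incr} and \eqref{Snorm}, so do the terms $R$. Thus $[q]_1=0$. By \eqref{decomp}, the sequence $Y'=Z-q$ satisfies
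\[Y'_{n+1}=Y'_n-\beta_n\bigl(H(Z_n,\xi_{n+1})-v_n-q_n\bigr).\]
This is \eqref{pert} with $v'_n=v_n+q_n+H(Y'_n,\xi_{n+1})-H(Z_n,\xi_{n+1})$. Since $\nrm{v'_n-v_n}_1\le(1+L)\nrm{q_n}_1$, Lemma \ref{stab} gives $[Y-Y']_1=0$.
\end{proof}

\begin{lemma}\label{iterates}
Let $X$ be given by \eqref{RM}, and let $Z$ be given by \eqref{lin} with $v=0$. Then $\{Z_n/\sqrt{\beta_n}\}$ and $\{X_n/\sqrt{\beta_n}\}$ are $L^1$-tight. Under \emph{(A4)}, also $\nrm{X_n}_2\le C\sqrt{\beta_n}$.
\end{lemma}

\begin{proof}
Take $g=a/2$, and let $Q$ be the image under $\cls$ of the sequence $\{W_{n+1}\}$. By \eqref{abel} and Lemma \ref{weights}, $Q_n/s_n$ is a linear combination of the normalized sums $(W_{k+1}+\cdots+W_n)/\sqrt{n-k}$, and the absolute values of the coefficients have a bounded sum. So $\{Q_n/s_n\}$ is $L^1$-tight, by (A3), (F1), (T1) and (T2). Under (A4), (F2) gives $[Q]_2<\infty$.

Let $P=I-A$, so that $\nrm{P}\le\rho$ and $Z+Q=\cls PZ$. For large $n$,
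\[\nrm{Z_{n+1}+Q_{n+1}}_1\le\bigl(1-(1-\rho)\beta_n\bigr)\nrm{Z_n+Q_n}_1+\beta_n\nrm{Q_n}_1,\]
and so $[Z]_1<\infty$ by Lemma \ref{chung}. For every $k\ge1$,
\[Z=-\sum_{i<k}(\cls P)^iQ+(\cls P)^kZ.\]
By Lemma \ref{weights}, (T1) and (T2), the operator $\cls P$ preserves the property that $\{y_n/s_n\}$ is $L^1$-tight. By \eqref{Snorm}, $[(\cls P)^kZ]_1\le(\rho/(1-\kappa))^k[Z]_1$, which tends to 0 as $k\to\infty$. So $\{Z_n/s_n\}$ is $L^1$-tight by (T3). By Lemma \ref{linear}, so is $\{X_n/s_n\}$.

Finally, $-Q$ solves \eqref{pert} with $v_n=H(-Q_n,\xi_{n+1})-W_{n+1}+Q_n$. Under (A4) we have $[v]_2<\infty$, and Lemma \ref{stab} gives $[X+Q]_2<\infty$.
\end{proof}

We now prove Theorems \ref{main} and \ref{conf}. We write $o_1(1)$ for random variables that tend to 0 in $L^1$.

\textbf{Step 1:}\\
Here $\beta_n=b/(n+1)$ and $s_n=(n+1)^{-1/2}$. By Lemma \ref{iterates}, $\{X_k/s_k\}$ is $L^1$-tight. The coefficients $c_k=s_k/\sqrt n$, $k<n$, have sum at most 2, and the sum of their squares tends to 0. So $\{\sqrt n\,\bar X_n\}$ is $L^1$-tight by (T2). By \eqref{decomp} and Lemmas \ref{incr} and \ref{LLN},
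\begin{equation}\label{Hbar}
\sqrt n\,\bar H_n=\sqrt n\,\bar W_n+A\sqrt n\,\bar X_n+o_1(1).
\end{equation}
In particular the sequence $V_j=j\bar H_{j^2}$ is $L^1$-tight. For $j^2\le n\le(j+1)^2$,
\[\sqrt n\,\bar H_n-V_j=\Bigl(\frac j{\sqrt n}-1\Bigr)V_j+\frac1{\sqrt n}\sum_{k=j^2}^{n-1}W_{k+1}+\frac1{\sqrt n}\sum_{k=j^2}^{n-1}\bigl(H(X_k,\xi_{k+1})-W_{k+1}\bigr).\]
The sums have at most $2j+1$ terms. By (F1) and \eqref{lip}, the three parts have $L^1$ norms $O(j^{-1})$, $O(j^{-1/2})$ and $O(j^{-1})$. Hence, for such $n$,
\begin{equation}\label{slow}
\nrm{\sqrt n\,\bar H_n-V_j}_1\le Cj^{-1/2},\qquad\text{and in particular}\quad\nrm{V_{j+1}-V_j}_1\le Cj^{-1/2}.
\end{equation}

\textbf{Step 2:}\\
Recursion \eqref{aux} has the form \eqref{pert} with $a=\frac13$, $g=\frac18$, $v_n=s_nV_{n+1}$ and $\xi'$ in place of $\xi$. For $\clf_n$ we take the $\sigma$-field generated by $\xi'_1,\ldots,\xi'_n$ and all the $V_j$. Let $Z$ be the corresponding solution of \eqref{lin}, and let $Z^0$ be the solution with $v=0$. By Lemma \ref{iterates}, $\nrm{Z^0_n}_1=O(n^{-1/6})=o(s_n)$. The difference $\Delta_n=Z_n-Z^0_n-A^{-1}v_n$ satisfies
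\[\Delta_{n+1}=(I-\beta_nA)\Delta_n-A^{-1}(v_{n+1}-v_n).\]
For large $n$ we have $\nrm{I-\beta_nA}\le1-(1-\rho)\beta_n$. By \eqref{slow}, $\nrm{v_{n+1}-v_n}_1=O(s_nn^{-1/2})=o(\beta_ns_n)$. So $[\Delta]_1=0$ by Lemma \ref{chung}, and
\[Z_n/s_n=A^{-1}V_{n+1}+o_1(1).\]
This sequence is $L^1$-tight, so Lemma \ref{linear} applies. Together with \eqref{slow}, it gives
\begin{equation}\label{Ylim}
j^{1/8}Y_j=A^{-1}V_j+o_1(1).
\end{equation}

\textbf{Step 3:}\\
Let $j=\lfloor\sqrt n\rfloor$. Then $\sqrt n/j\to1$, and $\sqrt n\,\bar X_n$ is bounded in $L^1$. By \eqref{Ylim} and \eqref{slow},
\begin{equation}\label{corr}
\sqrt n\,j^{-7/8}(Y_j-\bar X_n)=A^{-1}\sqrt n\,\bar H_n+o_1(1).
\end{equation}
Substituting this and \eqref{Hbar} in \eqref{est}, we obtain $\sqrt n\,\widehat X_n=-A^{-1}\sqrt n\,\bar W_n+o_1(1)$. This is \eqref{L1eff}. The other assertions of Theorem \ref{main} follow from (A3), (F1) and the symmetry of $\Gamma$.\qed

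\textbf{Step 4:}\\
It remains to prove Theorem \ref{conf}. By \eqref{decomp} and Lemmas \ref{iterates} and \ref{incr}, the variables
\[\sqrt{k+1}\;\eps^i_{k+1}\bigl(H(X_k,\xi_{k+1})-W_{k+1}\bigr),\qquad k\ge0,\]
are $L^1$-tight. Because of the signs, they are martingale differences. So Lemma \ref{LLN} gives
\[\sqrt n\,\bar H^i_n=n^{-1/2}\sum_{k=1}^n\eps^i_kW_k+o_1(1).\]
By (F1) this sequence is $L^1$-tight, and the proofs of \eqref{slow}, \eqref{Ylim} and \eqref{corr} apply to $\bar H^i$ and $Y^i$ without change.

Each coordinate of $(-W,\eps^1W,\ldots,\eps^JW)$ satisfies the central limit theorem, and linear functionals of different coordinates are uncorrelated. So the normalized sums converge jointly to $J+1$ independent copies of $\Gamma$. It follows that $\sqrt n\,\widehat X_n$ and the $J$ variables $\sqrt n\,j^{-7/8}(Y^i_j-\bar X_n)$ converge jointly to independent copies of $A^{-1}\Gamma$. The norm of a nonzero centred Gaussian vector in a separable Banach space has a continuous distribution \cite[Section 4.4]{Bog}. Hence the probability that the first of the $J+1$ norms is the largest tends to $1/(J+1)$.\qed

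\section{Proofs of the Theorems on Averaging}

We begin with one upper bound and one lower bound.

\begin{lemma}\label{type}
Suppose that $\Bb$ has equal-norm type $p$, and that $1<p<q\le2$. Then for independent $U_1,\ldots,U_n$ with mean zero, $\nrm{\sum_iU_i}_q\le Cn^{1/p}\max_i\nrm{U_i}_q$.
\end{lemma}

\begin{proof}
Given $x_1,\ldots,x_n$, let $\sigma^q=\frac1n\sum_i\nrm{x_i}^q$. For $k\ge0$, at most $n2^{-kq}$ of the norms lie in $(2^k\sigma,2^{k+1}\sigma]$. Treating each such group separately, and also the vectors of norm at most $\sigma$, we get
\[\Nrm{\sum_i\eps_ix_i}_1\le C\sigma n^{1/p}\Bigl(1+\sum_{k\ge0}2^{k+1-kq/p}\Bigr)\le C\sigma n^{1/p}.\]
By (F3) the same bound holds in $L^q$. Apply it conditionally with $x_i=U_i$, and use the symmetrization inequality $\nrm{\sum_iU_i}_q\le2\nrm{\sum_i\eps_iU_i}_q$.
\end{proof}

In the next lemma $\widetilde X_n$ is as in Theorem \ref{noweights}, $c_j$ and $\nu_j$ are as in Section 3, and $\Bb$ is arbitrary. A real linear combination $u$ of random signs has $\E u^4\le3(\E u^2)^2$. So the Paley--Zygmund inequality gives
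\begin{equation}\label{PaZy}
\P\bigl(u^2\ge\tfrac14\E u^2\bigr)\ge\tfrac3{16}.
\end{equation}

\begin{lemma}\label{lower}
Let $0\le\sigma_n\le1$ and $0\le\mu_n\le\sqrt n$. Suppose that for all large $n$, at least $n/4$ indices $j<n$ satisfy $c_j(1)\ge\frac12$ and $\nu_j\ge\sigma_n^2$. If
\[\sup_n\mu_n\sigma_nT_n(\Bb)/n=\infty,\]
then $\mu_n\widetilde X_n$ is unbounded in probability for some model problem.
\end{lemma}

\begin{proof}
In a model problem, $u_j=\phi(X_{n,j})$ satisfies $u_{j+1}=(1-\gamma_j)u_j+\gamma_j\eps_{j+1}$. So $u_j$ depends only on the signs, and $\E u_j^2=\nu_j$. Let $\Pi x=x-\phi(x)\xe$, so that $\nrm{\Pi}\le2$. By \eqref{coef} with $y_j=\eps_{j+1}\xe+u_jU_{j+1}$,
\[\Pi\widetilde X_n=\frac1n\sum_{j<n}c_j(1)u_jU_{j+1}.\]
Put $\theta_n=\mu_n\sigma_n/(4n)$ and $k_n=\lceil n/64\rceil$. By \eqref{PaZy}, for large $n$ the number of $j<n$ with $\mu_n|c_j(1)u_j|/n\ge\theta_n$ has mean at least $3n/64$. So it is at least $k_n$ with probability at least $\frac1{32}$. Conditioning on the signs and using (F3), we get
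\begin{equation}\label{tail}
\P\bigl(\mu_n\nrm{\Pi\widetilde X_n}>t\bigr)\ge\tfrac1{64}\,\P\bigl(\theta_n\nrm{U_1+\cdots+U_{k_n}}>t\bigr),\qquad t>0.
\end{equation}
By (F2), the variance of $\theta_n\nrm{U_1+\cdots+U_{k_n}}$ is at most 1. It therefore suffices to choose the law of $U$ so that the means are unbounded.

Let $\omega_1,\omega_2,\ldots$ be independent and uniform on $[0,1)$, and let $\eps'_i$ be new signs. On the Banach space of bounded Borel maps $f:[0,1)\to\ker\phi$, with the supremum norm, consider the continuous seminorms
\[N_n(f)=\theta_n\,\E\Nrm{\sum_{i\le k_n}\eps'_if(\omega_i)}.\]
Given $x_1,\ldots,x_n$ in the unit ball, let $f=\Pi x_k$ on $[\frac{k-1}n,\frac kn)$. Each of these intervals is hit by $\omega_1,\ldots,\omega_{k_n}$ with the same probability, which is at least $1-\exp(-\frac1{64})\ge\frac1{65}$. Apply Jensen's inequality twice, first to discard all but the first hit of each interval, and then to average over the $\omega_i$. This gives
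\[N_n(f)\ge\frac{\theta_n}{65}\,\E\Nrm{\sum_{k\le n}\eps'_k\Pi x_k}\ge\frac{\theta_n}{65}\Bigl(\E\Nrm{\sum_{k\le n}\eps'_kx_k}-\sqrt n\Bigr).\]
Hence the supremum of $N_n$ on the ball of radius 2 is at least $(\theta_nT_n(\Bb)-1)/65$, which is unbounded in $n$. By the uniform boundedness principle, some $f$ of norm at most $\frac12$ has $\sup_nN_n(f)=\infty$. Take $U$ with the law of $\eps'_1f(\omega_1)$.
\end{proof}

We now prove Theorem \ref{PR}. Clearly (i) implies (ii). In Steps 1--4 we assume (iii) and (A1)--(A4), and prove (i). As before, $x^*=0$ and $\tau=1$. Let $p=2/(1+a)$ and $q=\frac32$, so that $\frac34<\frac1p<1$. Write $D_k(x)=D(x,\xi_{k+1})$.

\textbf{Step 1:}\\
By \eqref{RM} and \eqref{decomp},
\[n(A\bar X_n+\bar W_n)=\sum_{k<n}\frac{X_k-X_{k+1}}{\beta_k}-\sum_{k<n}R(X_k)-\sum_{k<n}D_k(X_k).\]
We know that $\nrm{X_k}_2\le C\sqrt{\beta_k}$. After summation by parts, the first sum has $L^1$ norm $O(n^{a/2})$. By (A4), the second has $L^1$ norm $O(n^{1-a})$. Both are $o(\sqrt n)$. To deal with the third, it is enough to prove that
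\begin{equation}\label{goal}
\max_{N\le n\le2N}\Nrm{\sum_{N\le k<n}D_k(X_k)}_q=o(\sqrt N)
\end{equation}
as $N\to\infty$ through powers of 2.

Martingale inequalities are not available for this. There are nonreflexive spaces of type 2 \cite{Jam}, and these have no nontrivial martingale type \cite{Pis}. Instead we reduce \eqref{goal} to sums of independent terms. Over short times we use dyadic refinement, as in Young's integral \cite{You}. Over long times we resample the distant past, as in \cite{Wu}.

Let $N$ be large, let $\beta=\beta_N$, and let $\ell$ be the power of 2 with $\frac12<\beta\ell\le1$. Split $[N,2N)$ into consecutive blocks $I_1,\ldots,I_{N/\ell}$ of $\ell$ integers each, and put
\[M_j=\sum_{k\in I_j}D_k(X_k),\qquad\Lambda=\sqrt\beta\,\ell^{1/p}.\]

\textbf{Step 2:}\\
For $N\le k<2N$ we have $\beta/2\le\beta_k\le\beta$. If $k<k'$ lie in the same block, then
\begin{equation}\label{holder}
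\nrm{X_{k'}-X_k}_2\le C\beta\sqrt{k'-k}+C\beta^{3/2}(k'-k)\le C\sqrt\beta\,\sqrt{(k'-k)/\ell}.
\end{equation}
Here the first term bounds $\sum_i\beta_iW_{i+1}$, by summation by parts and (F2). The second bounds $\sum_i\beta_i(H(X_i,\xi_{i+1})-W_{i+1})$, by \eqref{lip}.

If $I$ is an interval and the pair $(V,V')$ is independent of $\{\xi_{k+1}:k\in I\}$, then Lemma \ref{type}, applied conditionally, gives
\begin{equation}\label{frozen}
\Nrm{\sum_{k\in I}\bigl(D_k(V)-D_k(V')\bigr)}_q\le C|I|^{1/p}\nrm{V-V'}_q.
\end{equation}
For $i\ge0$ with $2^i\le\ell$, cut each block into $2^i$ equal intervals, and let $k(i)$ be the left endpoint of the interval containing $k$. For $2^i>\ell$ let $k(i)=k$. Put $M^i_j=\sum_{k\in I_j}D_k(X_{k(i)})$. Applying \eqref{frozen} and \eqref{holder} on each of the $2^i$ intervals, we get for $i\ge1$
\[\nrm{M^i_j-M^{i-1}_j}_q\le C2^i(\ell2^{-i})^{1/p}\sqrt\beta\,2^{-i/2}\le C\Lambda2^{-i/4}.\]
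Since $M^i_j=M_j$ for large $i$, it follows that
\begin{equation}\label{sew}
\nrm{M_j-M^i_j}_q\le C\Lambda2^{-i/4}\qquad\forall i\ge0.
\end{equation}

\textbf{Step 3:}\\
We show that
\begin{equation}\label{small}
\delta_N:=\Lambda^{-1}\max_j\nrm{M_j}_q\to0.
\end{equation}
If an $L^1$-tight family is bounded in $L^2$, then by H\"older's inequality there are finite sets $K\ni0$ that make $d(Y,K)$ uniformly small in $L^q$. Fix $\delta>0$. By Lemma \ref{iterates}, there is a finite $K$ such that $d(X_t/\sqrt\beta,K)$ has $L^q$ norm at most $\delta$ for all large $N$ and all $t\in[N,2N)$. By \eqref{Dtight} and \eqref{lip}, there is then a finite $K'$ that does the same for all the variables $\eta_k=D_k(\sqrt\beta u)/\sqrt\beta$ with $u\in K$.

Fix $u\in K$, and let $\eta'_k$ be a point of $K'$ nearest to $\eta_k$. The variables $\eta_k-(\eta'_k-\E\eta'_k)$ are independent and centred, with $L^q$ norm at most $2\delta$. Apply Lemma \ref{type} to them, and treat $\eta'_k-\E\eta'_k$ as in the proof of Lemma \ref{LLN}. For any interval $I$ with $|I|\le\ell$, this gives
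\[\Nrm{\sum_{k\in I}\eta_k}_q\le C\delta\ell^{1/p}+C_\delta\sqrt\ell,\]
where $C$ does not depend on $\delta$. Now let $I$ lie in a block and have left endpoint $t$. Use \eqref{frozen} to replace $X_t/\sqrt\beta$ by a nearest point of $K$, and condition on that point. We obtain
\[\Nrm{\sum_{k\in I}D_k(X_t)}_q\le\Lambda\bigl(C\delta+C_\delta\ell^{1/2-1/p}\bigr).\]
For fixed $i$ and large $N$, $M^i_j$ is a sum of $2^i$ such terms. By \eqref{sew}, $\limsup_N\delta_N\le C2^{-i/4}+C2^i\delta$. Letting $\delta\to0$ and then $i\to\infty$ proves \eqref{small}.

\textbf{Step 4:}\\
Let $\zeta_0=(\xi_1,\ldots,\xi_N)$ and $\zeta_j=(\xi_{k+1}:k\in I_j)$. For $r\ge0$, let $M_{j,r}$ be the conditional expectation of $M_j$ given the $\zeta_i$ with $\max(j-r,0)\le i\le j$. Let $M_{j,-1}=\E M_j=0$. Note that $M_{j,r}=M_j$ if $r\ge j$.

Let $0\le r<j$ and $t=\min I_{j-r}$. Replace $\xi_1,\ldots,\xi_t$ by independent copies, and denote the resulting iterates and block sum by $X'_k$ and $M'_j$. The conditional expectation of $M'_j$ given the original sequence is $M_{j,r}$. So
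\[\nrm{M_j-M_{j,r}}_q\le\nrm{M_j-M'_j}_q.\]
The process $X'$ has the same law as $X$, and for $k\ge t$ both satisfy \eqref{block} with the same map $\Psi_k$. By \eqref{Psi}, the numbers $d_k=\nrm{X_k-X'_k}_2$ satisfy
\[d_k\le C\sqrt\beta,\qquad d_{k+m}\le\bigl(1-\tfrac12(1-\rho)m\beta\bigr)d_k+C\beta^2,\qquad t\le k<2N.\]
For $k\in I_j$ we have $\beta(k-t)\ge r/2$. Hence $d_k\le C(\sqrt\beta\,\theta^r+\beta)$ on $I_j$, where $\theta=\exp(-(1-\rho)/4)$.

Let $r^*$ be the least integer with $\theta^{r^*}\le\sqrt\beta$. For $r\le r^*$ we then have $d_k\le C\sqrt\beta\,\theta^r$ on $I_j$. Apply \eqref{sew} to both processes, and \eqref{frozen} on each interval of level $i$. Since $1-\frac1p<\frac14$, we get
\[\nrm{M_j-M'_j}_q\le C\Lambda\bigl(2^{-i/4}+2^{i/4}\theta^r\bigr)\qquad\forall i\ge0.\]
Choose $i$ with $2^{-i/4}$ comparable to $\theta^{r/2}$. For $r=r^*$ we can also estimate term by term, which gives the bound $C\ell\beta\le C$. Thus, for all $j$,
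\begin{equation}\label{decay}
\nrm{M_j-M_{j,r}}_q\le C\Lambda\theta^{r/2}\quad(0\le r\le r^*),\qquad\nrm{M_j-M_{j,r^*}}_q\le C.
\end{equation}

Now write $M_j=(M_j-M_{j,r^*})+\sum_{r=0}^{r^*}(M_{j,r}-M_{j,r-1})$. By \eqref{small} and \eqref{decay}, $M_{j,r}-M_{j,r-1}$ has $L^q$ norm at most $C\Lambda\min(\delta_N,\theta^{r/2})$. These differences are centred. For fixed $r$, they are independent as $j$ runs through a residue class modulo $r+1$. So Lemma \ref{type} gives, for every $j_0\le N/\ell$,
\[\Nrm{\sum_{j\le j_0}M_j}_q\le C\frac N\ell+C\Lambda\Bigl(\frac N\ell\Bigr)^{1/p}\sum_{r\ge0}(r+1)\min(\delta_N,\theta^{r/2}).\]
The series tends to 0 as $N\to\infty$, by \eqref{small} and dominated convergence. Also $N/\ell=O(N^{1-a})=o(\sqrt N)$, and by the choice of $p$,
\[\Lambda(N/\ell)^{1/p}=\sqrt\beta\,N^{1/p}\le C\sqrt N.\]
Finally, an incomplete block contributes at most $C\ell\sqrt\beta=O(N^{a/2})$. This proves \eqref{goal}, and with it (i).

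\textbf{Step 5:}\\
For the remaining assertions we use Lemma \ref{lower} with $\gamma_j=\beta_j$, $w_k=1/n$ for $k<n$, and $w_n=0$. Let $n$ be large and $n/3\le j\le2n/3$. As the step sizes decrease,
\[c_j(1)\ge\beta_j\sum_{i=0}^{n-j-2}(1-\beta_j)^i=1-(1-\beta_j)^{n-j-1}\ge\tfrac12.\]
Also $\nu_j=\sum_{k<j}\pi_{j,k}^2$. Since $1/\beta_j=o(j)$, the last $\lfloor1/\beta_j\rfloor$ of the $\pi_{j,k}$ are at least $\beta_j(1-2\beta_j)^{1/\beta_j}\ge\beta_j/8$. So $\nu_j\ge\beta_n/100$, and we may take $\sigma_n=\min(1,\sqrt{\beta_n}/10)$.

With $\mu_n=\sqrt n$, the quantity $\mu_n\sigma_nT_n(\Bb)/n$ is comparable to $T_n(\Bb)/n^{(1+a)/2}$. So if (iii) fails, then (ii) fails. If $T_n(\Bb)=n$ and $\mu_n/n^{a/2}\to\infty$, then Lemma \ref{lower} applies to $\min(\mu_n,\sqrt n)$, which gives the last assertion. This completes the proof of Theorem \ref{PR}.\qed

\begin{proof}[Proof of Theorem \ref{noweights}]
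For $H=\lambda x-\eps\xe$ we have $A=\lambda I$ and $W=-\eps\xe$. By \eqref{coef}, efficiency means that $n^{-1/2}\sum_{j<n}(c_j(\lambda)-1)\eps_{j+1}\to0$ in probability. By \eqref{PaZy}, this implies the hypothesis of Lemma \ref{arrays}. Let
\[\sigma_n^2=\min\Bigl(1,\min_{n/2\le j\le n}\nu_j\Bigr).\]
Then $\sqrt n\,\sigma_n\to\infty$, and all but $o(n)$ of the indices in $[n/2,n)$ have $c_j(1)\ge\frac12$. Since $T_n(\Bb)=n$, Lemma \ref{lower} applies with $\mu_n=\sqrt n$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{dA} A. de Acosta, Inequalities for $B$-valued random vectors with applications to the strong law of large numbers, \emph{Ann. Probab.} 9 (1981), 157--161.

\bibitem{Ber} E. Berger, Asymptotic behaviour of a class of stochastic approximation procedures, \emph{Probab. Theory Related Fields} 71 (1986), 517--552.

\bibitem{Bog} V. I. Bogachev, \emph{Gaussian Measures}, American Mathematical Society, 1998.

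\bibitem{CCZ} H. Cardot, P. C\'enac and P.-A. Zitt, Efficient and fast estimation of the geometric median in Hilbert spaces with an averaged stochastic gradient algorithm, \emph{Bernoulli} 19 (2013), 18--43.

\bibitem{CLV} M. Carone, A. R. Luedtke and M. J. van der Laan, Toward computerized efficient estimation in infinite-dimensional models, arXiv:1608.08717.

\bibitem{Chu} K. L. Chung, On a stochastic approximation method, \emph{Ann. Math. Statist.} 25 (1954), 463--483.

\bibitem{Dia} J. Diakonikolas, Solving stochastic fixed-point equations with high probability, arXiv:2607.09097.

\bibitem{DW} J. Dippon and H. Walk, The averaged Robbins--Monro method for linear problems in a Banach space, \emph{J. Theoret. Probab.} 19 (2006), 166--189.

\bibitem{Jam} R. C. James, Nonreflexive spaces of type 2, \emph{Israel J. Math.} 30 (1978), 1--13.

\bibitem{KR24} R. L. Karandikar and B. V. Rao, Stochastic approximation in infinite dimensions, arXiv:2402.17258.

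\bibitem{KR26} R. L. Karandikar and B. V. Rao, Stochastic approximation in Banach spaces without geometric constraints, arXiv preprint, July 2026.

\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.

\bibitem{LKLC} T. Li, A. Kyrillidis, L. Liu and C. Caramanis, Approximate Newton-based statistical inference using only stochastic gradients, arXiv:1805.08920.

\bibitem{Mou} W. Mou, K. Khamaru, M. J. Wainwright, P. L. Bartlett and M. I. Jordan, Optimal variance-reduced stochastic approximation in Banach spaces, arXiv:2201.08518.

\bibitem{Pec} A. Pechtl, Arithmetic means and invariance principles in stochastic approximation, \emph{J. Theoret. Probab.} 6 (1993), 153--173.

\bibitem{PZ} Y. Peng and L. Zhang, Online inference in distributional temporal-difference learning, arXiv:2608.14408.

\bibitem{Pis} G. Pisier, Martingales with values in uniformly convex spaces, \emph{Israel J. Math.} 20 (1975), 326--350.

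\bibitem{PJ} B. T. Polyak and A. B. Juditsky, Acceleration of stochastic approximation by averaging, \emph{SIAM J. Control Optim.} 30 (1992), 838--855.

\bibitem{RM} H. Robbins and S. Monro, A stochastic approximation method, \emph{Ann. Math. Statist.} 22 (1951), 400--407.

\bibitem{Rup} D. Ruppert, Efficient estimations from a slowly convergent Robbins--Monro process, Technical Report 781, Cornell University, 1988.

\bibitem{VW} A. W. van der Vaart and J. A. Wellner, \emph{Weak Convergence and Empirical Processes}, Springer, 1996.

\bibitem{Wal} H. Walk, An invariance principle for the Robbins--Monro process in a Hilbert space, \emph{Z. Wahrsch. Verw. Gebiete} 39 (1977), 135--150.

\bibitem{Wu} W. B. Wu, Nonlinear system theory: another look at dependence, \emph{Proc. Natl. Acad. Sci. USA} 102 (2005), 14150--14154.

\bibitem{You} L. C. Young, An inequality of the H\"older type, connected with Stieltjes integration, \emph{Acta Math.} 67 (1936), 251--282.

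\end{thebibliography}

\end{document}
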